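# Achievable Weights of Directed Information Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which weighted graphs can be the directed information graph of a network of finite-alphabet processes. With weights measured in units of the logarithm of the alphabet size, one minus the weight is shown to satisfy triangle inequalities. For three nodes and any alphabet, these describe the closure of the achievable weights exactly, even under the Markov and positivity assumptions used for testing. For any number of nodes and large alphabets, we find the achievable weights on a class of prescribed graphs that includes all graphs without two-way edges. Furthermore, if absent edges may be replaced by arbitrarily weak ones, small weights are unconstrained: every symmetric matrix with entries at most 1/2, and every matrix with entries at most 1/4, is a limit of weight matrices, whatever the number of nodes. The first constant is optimal, and the second cannot exceed 1/3 asymptotically.

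## I. Introduction

The interactions in a network of random processes are often summarized by a directed graph. Following Granger [1], an edge indicates that one process helps to predict another. Massey's directed information [2] measures this help without a linear model. Conditioned on the remaining processes, it gives the edge weights of the Directed Information Graph (DIG) [3]–[5].

Much is known about estimating these weights. Kontoyiannis and Skoularidou [6] analyze the plug-in test for one edge. Molavipour, Bassi, and Skoglund [7] extend it to a whole graph, and their bound on missing an edge is governed by the smallest edge weight. That work takes the weights as given, and it assumes a Markov property for the network with any one node removed. It is natural to ask which weights such a network can have. For instance, can both edges of a chain be strong?

Existing relations between directed informations include conservation laws and decompositions [3], [8], [9], and data-processing inequalities for feedback loops [10]. For static variables, pairwise mutual informations obey a triangle inequality [11] and, in suitable causal structures, a monogamy inequality [12]. Their matrices are studied in [13]. These results do not describe the weights of a DIG, where each edge is conditioned on a different part of an infinite past. To our knowledge, the set of achievable weights has not been studied.

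In this paper, we determine this set for three nodes, and for a class of prescribed graphs of any size. We also show that it contains a cube whose side does not shrink with the number of nodes. Along the way, we prove that the assumptions of [7] do not reduce its closure. This contrasts with the finding of Schamberg and Coleman [14] that, at a fixed order, such Markov assumptions hold only under a separation condition or on a null set of parameters.

Section II fixes the notation and the assumptions. Section III presents the results, first for three nodes and then for larger graphs, and Section IV concludes. The longer proofs are in the appendices.

## II. Preliminaries

A *network* is a jointly stationary family $\mathbf X_1,\dots,\mathbf X_m$ of processes indexed by $\mathbb Z$, on an alphabet of size $q\ge2$. Logarithms are to base $q$. For $S\subseteq[m]$, we write $X_S$ for the samples of the nodes in $S$ at time $0$, $X_S^-$ for their samples at negative times, and $X_{S,J}$ for their samples in an interval $J$. We put $X^-=X^-_{[m]}$. The complement of $S$ is $\bar S$, and braces around small sets are dropped. The entropy rate of the subnetwork $\mathbf X_S$ is $h_S=H(X_S|X_S^-)$.

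**Definition 1.** For $i\neq j$, the *weight* of $(i,j)$ is the rate

$$I_{ij}=I(\mathbf X_i\to\mathbf X_j\,\|\,\mathbf X_{\overline{ij}})=H(X_j|X^-_{\bar i},X_{\overline{ij}})-H(X_j|X^-,X_{\bar j})\in[0,1].$$

The DIG has the edge $i\to j$ if $I_{ij}>0$. Diagonal entries are ignored throughout.

As in [7], the causal conditioning includes the present samples. The assumptions of [7] are the following.

**Assumption 1.** The network is Markov of order $k$.

**Assumption 2.** Its transition probabilities are positive.

**Assumption 3.** For all $i\ne j$, $X_j$ is conditionally independent of the samples of $\mathbf X_{\bar i}$ before time $-k$, given $X_{\bar i,[-k,-1]}$ and $X_{\overline{ij}}$.

Assumption 3 holds in particular if every subnetwork is Markov of order $k$.

**Definition 2.** A network is *admissible* if it satisfies Assumptions 1–3 for some $k$. The closure of the set of weight matrices of admissible networks is $\mathcal R_{m,q}$.

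## III. Weights of a Directed Information Graph

**Theorem 1.** *In every network, for all distinct $i,j,l$,*

$$I_{ij}+\max\{I_{li},\,I_{il},\,I_{jl}\}\le 1+I_{lj}.\tag{1}$$

*For every $q\geq 2$, $\mathcal R_{3,q}$ is exactly the set of points of $[0,1]^6$ that satisfy these 18 inequalities.*

The inequalities are derived in Section III-A, and their achievability is shown in Section III-B.

**Remark 1.** With $d_{ij}=1-I_{ij}$, the first case of (1) reads $d_{lj}\le d_{li}+d_{ij}$. Thus, strong causal influence is transitive, although each weight is conditioned on all other nodes. If $l\to i$ and $i\to j$ both have weight above $1/2$, then the edge $l\to j$ exists.

### A. Outer Bounds

For $S\subseteq[m]$ and $i\notin S$, define

$$G(S)=H(X_S|X^-,X_{\bar S}),\qquad G_i(S)=H(X_S|X^-_{\bar i},X_{\overline{S\cup i}}).$$

Let $e_j=G(j)$ and $s_{ij}=I(X_i;X_j|X^-,X_{\overline{ij}})$. The definitions and the chain rule give

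$$G_i(j)=e_j+I_{ij}\le1,\qquad G(ij)=e_i+e_j+s_{ij},\qquad s_{ij}\le\min\{I_{ij},I_{ji}\}.\tag{2}$$

**Lemma 1.** *For distinct $i,l\notin S$,*

$$G(S\cup i)-e_i\;\le\;G(S\cup il)-G(il)\;\le\;1+G_l(S)-e_i-I_{li},\tag{3}$$

*and for any $i\notin S$,*

$$\sum_{j\in S}(e_j+I_{ij})\le G(S\cup i)\le 1+G(S).\tag{4}$$

*Proof.* Let $A=\overline{S\cup il}$. The middle term of (3) is $H(X_S|X^-,X_A)$. Conditioning also on $X_l$ gives the left side. Removing $X_l^-$ from the condition gives $G_l(S\cup i)-G_l(i)$, and $G_l(S\cup i)\le1+G_l(S)$ by the chain rule.

For (4), let $A=\overline{S\cup i}$. Then

$$\sum_{j\in S}G_i(j)\le G_i(S)=h_{\bar i}-H(X_A|X^-_{\bar i})\le h_{[m]}-H(X_A|X^-)=G(S\cup i).$$

The last inequality in (4) is the chain rule. ∎

Taking $S=\{j\}$ in (3) and (4) gives

$$I_{li}+e_i+s_{ij}\le1+I_{lj},\qquad I_{ij}\le e_i+s_{ij}.\tag{5}$$

Together these prove the first case of (1). Next, (4) with $S=\{j,l\}$ gives $I_{ij}+I_{il}\le1+s_{jl}\le 1+I_{lj}$, which is the second case. Finally, (5) and (2) give $I_{jl}\le e_j+s_{jl}\le1-I_{ij}+I_{lj}$, which is the third.

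### B. Networks with Three Nodes

Our constructions use periodic schedules and have zero probabilities. The next two results convert them into admissible networks.

**Lemma 2.** *Let $\Theta_t$ be a finite-valued process, jointly stationary with the network, with $\Theta_{t+1}=\pi(\Theta_t)$ for a permutation $\pi$. Conditioning both entropies in Definition 1 on $\Theta_0$ does not change them.*

*Proof.* For any $B\subseteq[m]$, conditioning on $\Theta_0$ changes $H(X_{B,[1,n]})$ by a bounded amount. Hence $H(X_B|X_B^-,\Theta_0)=h_B$, that is, $I(X_B;\Theta_0|X_B^-)=0$. By the chain rule, $I(X_j;\Theta_0|X_B^-,X_{B\setminus j})=0$ for $j\in B$. Take $B=\bar i$ and $B=[m]$. ∎

**Theorem 2.** *Every network is a limit, in finite-dimensional distributions, entropy rate, and weights, of networks on the same alphabet whose subnetworks are all Markov of finite order with positive transition probabilities. Consequently, $\mathcal R_{m,q}$ is the closure of the weights of all networks, and it is convex.*

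*Proof.* The approximation is proved in Appendix A. Convexity follows by applying Lemma 2 to the label of a mixture of two networks. ∎

Identify the alphabet with $\mathbb Z_q$. A *check* has a nonempty set of *receivers* and a disjoint set of *sources*. It takes one sample from each receiver at a common time, and one earlier sample from each source. These samples are uniform subject to having sum zero. Different checks use disjoint samples and are independent, and unused samples are independent and uniform.

A receiver's sample is determined by the other samples up to its time, and it becomes uniform when any other participant is hidden. A source's sample is independent of all other samples up to its time. Thus, a check contributes one unit to $(i,j)$ if $j$ is a receiver and $i$ is another participant, and nothing otherwise.

Let $w\in[0,1]^6$ satisfy (1). Rational points are dense in this polytope, so we may assume that $nw$ is integral for some $n$. Put

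$$\mu_j=\min_i w_{ij},\qquad x_{ij}=w_{ij}-\mu_j.$$

Call two ordered pairs *separate* if they are not on the same two nodes. Since $x_{ij}=(w_{ij}-w_{lj})^+$, (1) and $w\le 1$ imply

$$x_\alpha+w_\gamma\le1\quad\text{for all separate }\alpha,\gamma.\tag{6}$$

Let $T$ be the largest of $0$ and the numbers $w_\gamma+w_\delta-1$, over separate $\gamma,\delta$. Define

$$r_{ij}=w_{ij}-\min\{T,\mu_j\}=\max\{w_{ij}-T,\;x_{ij}\}.$$

We claim that

$$T+r_\alpha+r_\beta\le1\quad\text{for all separate }\alpha,\beta.\tag{7}$$

If both maxima are attained by their first term, this is the definition of $T$. If one is attained by the first term and the other by the second, it is (6). It remains to show that $T+x_\alpha+x_\beta\le1$. For $T=0$ this follows from (6) and $x_\beta\le w_\beta$. Otherwise $T=w_\gamma+w_\delta-1$. After exchanging $\gamma$ and $\delta$ if needed, $\alpha$ is separate from $\gamma$ and $\beta$ from $\delta$. Adding the two instances of (6) proves the claim.

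In each period of $n$ time steps, we use the following checks.

- For each $\tau=1,\dots,nT$, there is one check on all three nodes with receivers $\{j:n\mu_j\ge\tau\}$, unless this set is empty.
- On each pair $\{i,j\}$, there are $n\min\{r_{ij},r_{ji}\}$ checks with both nodes as receivers.
- On each pair, there are $n|r_{ij}-r_{ji}|$ checks with one source and one receiver, in the direction of the larger value.

They contribute $nw_{ij}$ to $(i,j)$. By (7), each node takes part in at most $n$ of them.

It remains to schedule the checks. While all three pairs carry a two-node check with two receivers, replace one such check on each pair by a single check with three receivers. This preserves the contributions and lowers the loads. Afterwards, all checks other than those with one source and one receiver share a common node. Give these checks distinct positions in the period, each check using the same position at all its participants. Give each remaining check any unused position at each of its two nodes. Sources use their sample from the preceding period.

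A uniform random time shift makes the network stationary, and by Lemma 2 its weights are $w$. Theorem 2 completes the proof of Theorem 1.

### C. Weights on a Prescribed Graph

The test in [7] asks whether the DIG equals a given graph $V^*$, so absent edges must have weight exactly zero. Call two nodes *reciprocal* if they are joined in both directions, and *neighbors* if they are joined in at least one. Define

$$\lambda_i(w)=\sum_{j\ne i}w_{ij}+\max_{l\neq i}\,(w_{li}-w_{il})^+ .$$

**Theorem 3.** *Suppose that no two reciprocal nodes of $V^*$ have a common neighbor. If a network satisfies Assumptions 1–2 and has DIG $V^*$, then its weights satisfy $\lambda_i\le1$ for all $i$.*

*Conversely, let $w$ be positive on the edges of $V^*$ and zero elsewhere, with $\lambda_i(w)<1$ for all $i$. Then, for every sufficiently large power of two $q$, $w$ is exactly the weight matrix of an admissible network of order one.*

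*Proof.* See Appendix B. ∎

Without reciprocal pairs, the condition is $\sum_j I_{ij}+\max_l I_{li}\le1$. Outgoing weights add up, whereas only the largest incoming weight counts. This determines the best possible value of the quantity that governs missed edges in [7].

**Corollary 1.** *Let $V^*$ have at least one edge and no reciprocal pair. Let $\Delta_i$ be the out-degree of $i$, increased by one if $i$ has a parent. Over all alphabets and all admissible networks with DIG $V^*$, the supremum of the smallest edge weight is $1/\max_i\Delta_i$.*

### D. Large Networks

Corollary 1 suggests that weights must vanish in large graphs of high degree. The next result shows that this is not so once arbitrarily weak edges are tolerated.

**Theorem 4.** *Let $m\ge3$ and $q=3^{2^m}$. Then $\mathcal R_{m,q}$ contains*

*(i) every symmetric matrix with entries in $[0,1/2]$, and*

*(ii) every matrix with entries in $[0,1/4]$.*

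*For no alphabet can $1/2$ be replaced by a larger constant, or $1/4$ by a constant larger than*

$$\frac13+\frac1{3\lfloor (m-1)/2\rfloor}.$$

*Proof.* See Appendix C. ∎

**Remark 2.** If the DIG of an admissible network is a star with $d$ outgoing edges, some edge has weight at most $1/d$. By Theorem 4, there are admissible networks in which these $d$ weights are all close to $1/4$ and every other weight is arbitrarily small. For $d>4$, the other weights cannot all be zero. Theorem 3 therefore has no approximate version, much like the essentially conditional inequalities of [15].

**Remark 3.** Any matrix with entries in $[0,1/2]$ satisfies (1). Hence, by Theorem 4, (1) does not describe $\mathcal R_{m,q}$ for $m\ge7$.

### E. Examples

For three nodes, Theorem 1 gives the largest common weight that the edges of a graph can approach while the other weights tend to zero.

| Graph | Largest common weight |
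|---|---|
| $1\to3\leftarrow2$ | $1$ |
| $1\to2\to3$ | $1/2$ |
| $2\leftarrow1\to3$ | $1/2$ |
| $1\to2\to3\to1$ | $1/2$ |
| $1\to2,\ 1\to3,\ 2\leftrightarrow3$ | $1$ |

The inequalities also give a way to refute Assumption 3, since under Assumptions 1–3 the plug-in estimates of [7] converge to the weights. Consider a binary ring of three nodes, each copying the previous sample of its predecessor through independent noise of entropy $\epsilon>0$. The order-one estimates converge to $1-\epsilon$ on the ring and to $0$ elsewhere. For $\epsilon<1/2$ these limits violate (1), so they are not the weights of any network.

## IV. Summary and Remarks

We characterized the weights of a DIG for three nodes, and for prescribed graphs with no reciprocal pair in a triangle when the alphabet is large. We further showed that, in the closure and for large alphabets, weights below a fixed fraction of the maximum are unconstrained for any number of nodes.

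The best constant in Theorem 4(ii) is only located between $1/4$ and $1/3$ as $m\to\infty$, and $\mathcal R_{m,q}$ remains undetermined for $m\ge4$. We have not tried to minimize the alphabets in Theorems 3 and 4.

## Appendix A: Proof of Theorem 2

*Step 1: Convergence of the weights.* For $j\in B\subseteq[m]$,

$$h_{[m]}=H(X_{B\setminus j}|X_B^-)+H(X_j|X_B^-,X_{B\setminus j})+(h_{[m]}-h_B).$$

Each term is an infimum of continuous functions of the finite-dimensional distributions. For the first two, truncate the past. The third equals $\inf_n n^{-1}H(X_{\bar B,[1,n]}|X_{B,[1,n]})$ by subadditivity. All three are therefore upper semicontinuous.

Suppose that the laws converge and that the lower limit of the entropy rates is at least the entropy rate of the limit. Then all three terms converge, and so do the weights. It suffices to approximate in this sense.

*Step 2: Adding a node.* Call a network *$K$-forgetful* if every finite pattern has positive probability and the following holds for every set $B$ of nodes, including the empty set: the samples of all nodes at times $\le0$ and at times $>K$ are conditionally independent given $X_{B,[1,K]}$. Every subnetwork is then Markov of order $K$, with positive transitions.

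We add a node $\mathbf Y'$ to a $K$-forgetful network $\mathbf X'$ by a marker and filler construction, an idea from coding in ergodic theory [16]. Fix $\ell\ge K$ and $L$. Let $\xi$ be i.i.d. uniform and independent of $\mathbf X'$. A *marker* is an occurrence of the word $0^\ell1$, and two markers cannot overlap. A *gap* is the interval between consecutive markers, and it is *short* if its length is at most $L$.

To obtain $\mathbf Y'$ from $\xi$, replace the content of each short gap $J$, independently, by a word drawn from $\kappa(\cdot|X'_J)$. Here $\kappa$ is any kernel whose support is the set of all marker-free words of length $|J|$. The markers are unchanged.

We claim that $(\mathbf X',\mathbf Y')$ is $K'$-forgetful, where $M=L+\ell+1$ and $K'=2M+K$.

Let $D\supseteq[1,K']$ be a finite interval and $D^+$ its $M$-neighborhood. The short gaps meeting $D$ lie in $D^+$, together with their delimiting markers. Replacing only these gaps gives the following law on $D^+$, whose marginal on $D$ is the law of $(\mathbf X',\mathbf Y')$:

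$$P_{X'}(x)\,q^{-|D^+|}\prod_J N_{|J|}\,\kappa(y_J|x_J).\tag{8}$$

The product is over the short gaps of $y$ that meet $D$, and $N_g$ is the number of marker-free words of length $g$. In particular, every pattern has positive probability. Now let $B$ be a set of nodes of $\mathbf X'$. There are two cases.

Suppose first that we condition on $X'_{B,[1,K']}$ only. Each $Y'_t$ is a function of $\mathbf X'$ and of auxiliary i.i.d. variables, all within distance $M$ of $t$. The past and the future of the extended network thus depend on times $\le M$ and $>M+K$, respectively. They are conditionally independent given $X'_{B,[M+1,M+K]}$. Further conditioning on samples of $\mathbf X'$ on either side preserves this.

Suppose next that we also condition on $Y'_{[1,K']}=y_{[1,K']}$. If this word contains a marker, choose an interval $J_0$ of length $K$ inside it. Otherwise $[\ell+1,K'-\ell]$ lies in a gap that is not short, and we choose $J_0$ there. In both cases the product in (8) splits into two factors. One depends only on $x$ to the left of $J_0$ and on $y$ up to time $K'$. The other depends only on $x$ to the right of $J_0$ and on $y$ from time $1$ on.

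After summing over the unobserved coordinates in $J_0$, $P_{X'}$ splits in the same way, because $\mathbf X'$ is $K$-forgetful. Summing over the remaining unobserved coordinates in $[1,K']$ and over $D^+\setminus D$ leaves a function of the past times a function of the future. Since $D$ is arbitrary, the claim follows.

*Step 3: Choice of the kernel.* We use induction on the number of nodes, starting from the empty network. Write the target as $(\mathbf X,\mathbf Y)$, with $\mathbf Y$ its last node, and let $\mathbf X'$ be a forgetful approximation of $\mathbf X$. For $b\geq 2$, define the block channel

$$\Pi_b(y|x)=(1-1/b)\,P(Y_{[1,b]}=y\,|\,X_{[1,b]}=x)+b^{-1}q^{-b},$$

with the conditional probability chosen arbitrarily at null values of $x$.

With probability $\eta>0$, let $\kappa$ output a uniform marker-free word. Otherwise, cut the gap from the left into blocks of length $b$, fill the complete blocks independently using $\Pi_b$, and fill the remainder with ones. Then change to $1$ every symbol that is the last of $\ell$ consecutive zeros in this word. The result is marker-free.

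Since $\max_x\Pi_b(0^b|x)<1$, the probability that a given symbol is changed vanishes as $\ell\to\infty$. Markers have density $q^{-\ell-1}$. Hence, if $\eta\to0$, $L\to\infty$, and then $\ell\to\infty$, any fixed window is covered, with probability tending to one, by consecutive unchanged blocks of one gap. The block positions are stationary and independent of $\mathbf X'$. So $(\mathbf X',\mathbf Y')$ converges in law to $\mathbf X'$ together with its output through $\Pi_b$, applied blockwise with a uniform phase.

Before the changes, the blocks are independent given $\mathbf X'$ and their positions. By Fano's inequality, the changes have a vanishing effect on the entropy rate. Therefore

$$\liminf\, h(\mathbf X',\mathbf Y')\ge h(\mathbf X')+b^{-1}\,\mathbb E\,H\big(\Pi_b(\cdot|X'_{[1,b]})\big).$$

Now let $\mathbf X'\to\mathbf X$, and then $b\to\infty$. The laws converge to that of $(\mathbf X,\mathbf Y)$, since a fixed window falls in one block with probability tending to one. By concavity of entropy, the right side has lower limit at least

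$$h(\mathbf X)+\lim_b b^{-1}H(Y_{[1,b]}|X_{[1,b]})=h(\mathbf X,\mathbf Y).$$

A diagonal sequence and Step 1 complete the induction. ∎

## Appendix B: Proof of Theorem 3

*Converse.* If $j$ and $j'$ are not reciprocal, then $s_{jj'}=0$ by (2). Given the past, the present samples thus have a positive law that is pairwise Markov for the graph of reciprocal pairs. For positive laws, the pairwise Markov property implies the global one [17, Th. 3.7]. Hence the connected components of a set $A$ in that graph are conditionally independent given $(X^-,X_{\bar A})$, and $G(A)$ is the sum of $G$ over these components.

Fix $i$. No two children of $i$ are reciprocal, so $G(S)=\sum_{j\in S}e_j$ for every set $S$ of children. Then (4) gives $\sum_jI_{ij}\le1$.

Now let $l$ be a parent of $i$. Let $S$ be the set of children of $i$ other than $l$, and let $S'\subseteq S$ consist of those reciprocal with $i$. The components of $S\cup i$ are $S'\cup i$ and singletons. By (4) and then (3),

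$$\sum_{j\in S}I_{ij}\le G(S'\cup i)-G(S')\le 1-I_{li}+G_l(S')-G(S').\tag{9}$$

We show that $G_l(S')=G(S')$. For $j\in S'$, let $f_j$ be the law of $X_j$ given $(X^-,X_{\bar j})$. It depends only on samples at times $-k,\dots,0$. We have $I_{lj}=0$, since otherwise $l$ would be a common neighbor of $i$ and $j$. So $X_j$ is independent of $X_{l,[-k,0]}$ given all the other samples up to time $0$. By Assumption 2, every value of $X_{l,[-k,0]}$ has positive conditional probability, so $f_j$ does not depend on node $l$.

The law of $X_{S'}$ given $(X^-,X_{\overline{S'}})$ is $\prod_{j\in S'}f_j$, and it too does not depend on node $l$. This proves $G_l(S')=G(S')$. Thus (9) gives $I_{li}+\sum_{j\ne i,l}I_{ij}\le1$ for every parent $l$. Together with $\sum_jI_{ij}\le1$, this is $\lambda_i\le1$.

*Achievability.* Let each sample consist of $N$ bits, so $q=2^N$. We use checks on single bits, repeated at every time step, with the sources' bits taken one step earlier. The sum in a check is now an independent Bernoulli variable with parameter in $(0,1/2)$. Such a check contributes $\theta$ bits to the same pairs as before, where $\theta$ is one minus the binary entropy of the noise and can be any number in $(0,1)$. So any amount $y>0$ is carried exactly by $\lfloor y\rfloor+1$ checks.

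For each reciprocal pair, let checks with receivers $\{i,j\}$ and no source carry $N\min\{w_{ij},w_{ji}\}$ bits. For each $j$, let $0<\tau_1<\tau_2<\cdots$ be the distinct positive values of $a_{lj}=(w_{lj}-w_{jl})^+$, and put $\tau_0=0$. Let checks with receiver $j$ and sources $\{l:a_{lj}\ge\tau_u\}$ carry $N(\tau_u-\tau_{u-1})$ bits.

The pair $(i,j)$ receives $Nw_{ij}$ bits in total, so its weight is $w_{ij}$. Node $i$ needs at most $N\lambda_i(w)+O(m^2)$ bit positions, which is less than $N$ for large $N$.

Finally, the source bits at time $t-1$ together with all the other bits at time $t$ form i.i.d. vectors of full support. Hence every subnetwork is Markov of order one with positive transitions. ∎

## Appendix C: Proof of Theorem 4

We use the standard passage from subspaces to entropies [18], with a delay that gives the edges their direction.

**Lemma 3.** *Let $U_j\subseteq W_j$, $j\in[m]$, be subspaces of a vector space over $\mathbb F_3$, with $\dim W_j\le N$. There is a network on $3^N$ letters with $I_{ij}=\dim(W_i\cap U_j)/N$.*

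*Proof.* Intersecting each $W_i$ with $\sum_jU_j$ changes none of the spaces $W_i\cap U_j$, so assume $W_i\subseteq\sum_jU_j$. Write $W_j=U_j\oplus W_j'$. Independently for each $t$, choose $R_{j,t-1}\in W'_j$ and $A_{j,t}\in U_j$ uniformly among the solutions of

$$\sum_j(R_{j,t-1}+A_{j,t})=0.$$

Every choice of the $R$'s has the same number of completions, so the $R$'s are independent and uniform.

Let node $j$ emit $(A_{j,t},R_{j,t})$ at time $t$. The part $R_{j,0}$ is independent of everything else emitted up to time $0$. The part $A_{j,0}$ is determined by $(X^-,X_{\bar j})$. Given only $(X^-_{\bar i},X_{\overline{ij}})$, it is uniform on a coset of $W_i\cap U_j$. ∎

By Theorem 2, it suffices to realize the vertices of the two cubes. Let $N=2^m$, and consider the $2N$-dimensional space of functions $f:\mathbb F_2^{m+1}\to\mathbb F_3$, with argument $z=(z_0,\dots,z_m)$.

*Part (i).* Fix an undirected graph on $[m]$. We represent it by commuting and anticommuting Pauli operators, a device familiar from quantum information. Let $\sigma_j$ flip the coordinate $z_j$, and let $\tau_j$ multiply by $(-1)^{z_j}$. Set

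$$g_j=\sigma_j\prod_{i<j,\ i\text{ not adjacent to }j}\tau_i .$$

Then $g_j^2=1$, and $g_i,g_j$ commute if $i,j$ are adjacent and anticommute otherwise. Let $U_j=W_j$ be the fixed space of $g_j$.

The operator $\tau_j$ anticommutes with $g_j$ and commutes with every other $g_i$. It exchanges the two eigenspaces of $g_j$, so $\dim W_j=N$. If $i,j$ are adjacent, the same argument inside $W_i$ gives $\dim(W_i\cap W_j)=N/2$. If they are not, a common fixed vector satisfies $f=-f$, so it is zero. The weights are $1/2$ on the graph and $0$ elsewhere.

*Part (ii).* Fix a directed graph on $[m]$. Let $W_i$ consist of the functions supported on $\{z_i=0\}$, so $\dim W_i=N$. Let $c_j\in\mathbb F_2^{m+1}$ have zeros exactly at $j$ and at the parents of $j$. In particular, its coordinate $0$ equals $1$. Put

$$U_j=\{f\in W_j: f(z+c_j)=f(z)\text{ for all }z\}.$$

If $i\to j$, then $W_i\cap U_j$ consists of the $c_j$-invariant functions supported on $\{z_i=z_j=0\}$, and has dimension $N/4$. Otherwise $c_j$ flips $z_i$, and the intersection is zero. The weights are $1/4$ on the graph and $0$ elsewhere.

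*Upper bounds.* A symmetric matrix with $I_{12}=I_{23}=c$ and $I_{13}=0$ violates (1) when $c>1/2$.

For the directed case, let $p,i,j$ be distinct. By (4) with $S=\{i,j\}$, and by (3) with $S=\{p\}$,

$$e_i+e_j+I_{pi}+I_{pj}\le G(pij)\le G(ij)+1+e_p+I_{ip}-e_j-I_{ij}.$$

Using (2), we obtain

$$I_{pi}+I_{pj}+I_{ij}-I_{ip}-I_{ji}\le1+e_p-e_j.\tag{10}$$

Let $n=\lfloor(m-1)/2\rfloor$, and sum (10) over $(p,i,j)=(2a-1,2a,2a+1)$ for $a=1,\dots,n$. The right side telescopes to at most $n+1$. The resulting inequality involves only weights, so it holds on $\mathcal R_{m,q}$ for every $q$. For the matrix equal to $c$ above the diagonal and to $0$ below it, it reads $3cn\le n+1$. ∎

## References

[1] C. W. J. Granger, "Investigating causal relations by econometric models and cross-spectral methods," *Econometrica*, 1969.

[2] J. L. Massey, "Causality, feedback and directed information," *Proc. ISITA*, 1990.

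[3] P.-O. Amblard and O. J. J. Michel, "On directed information theory and Granger causality graphs," *J. Comput. Neurosci.*, 2011.

[4] C. J. Quinn, T. P. Coleman, N. Kiyavash, and N. G. Hatsopoulos, "Estimating the directed information to infer causal relationships in ensemble neural spike train recordings," *J. Comput. Neurosci.*, 2011.

[5] C. J. Quinn, N. Kiyavash, and T. P. Coleman, "Directed information graphs," *IEEE Trans. Inf. Theory*, 2015.

[6] I. Kontoyiannis and M. Skoularidou, "Estimating the directed information and testing for causality," *IEEE Trans. Inf. Theory*, 2016.

[7] S. Molavipour, G. Bassi, and M. Skoglund, "Testing for directed information graphs," arXiv:2108.11074.

[8] J. L. Massey and P. C. Massey, "Conservation of mutual and directed information," *Proc. ISIT*, 2005.

[9] S. Hidaka, "Characterizing multivariate information flows," arXiv:1212.5449.

[10] M. S. Derpich, E. I. Silva, and J. Østergaard, "Fundamental inequalities and identities involving mutual and directed informations in closed-loop systems," arXiv:1301.6427.

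[11] C. Rajski, "A metric space of discrete probability distributions," *Inf. Control*, 1961.

[12] R. Chaves, C. Majenz, and D. Gross, "Information-theoretic implications of quantum causal structures," arXiv:1407.3800.

[13] S. K. Jakobsen, "Mutual information matrices are not always positive semi-definite," arXiv:1307.6673.

[14] G. Schamberg and T. P. Coleman, "On the bias of directed information estimators," *Proc. ISIT*, 2019.

[15] T. Kaced and A. Romashchenko, "Conditional information inequalities for entropic and almost entropic points," *IEEE Trans. Inf. Theory*, 2013.

[16] M. Keane and M. Smorodinsky, "A class of finitary codes," *Israel J. Math.*, 1977.

[17] S. L. Lauritzen, *Graphical Models*. Oxford University Press, 1996.

[18] D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin, "Inequalities for Shannon entropy and Kolmogorov complexity," *J. Comput. Syst. Sci.*, 2000.
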